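# A Short Proof of the LOZO+ Convergence Bound via Polar Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

LOZO+ fine-tunes large language models (LLMs) by zeroth-order (ZO) steps in greedily selected low-rank subspaces. Its main theorem bounds a weighted average of squared gradient norms, assuming smooth sample losses, unbiased stochastic gradients of bounded variance, and a bounded initial optimality gap. The original proof develops separate estimates for the mean, error and second moment of the gradient estimator. We give a self-contained proof that needs none of these lemmas. In polar coordinates, an iteration is a step along a random line, with a step size independent of that line. One scalar inequality, averaged and summed, then gives the theorem. The argument allows twice the original step size, has a smaller error term, and covers every rule that selects the subspace from past information. The bound holds in expectation over the run. The original statement leaves this expectation implicit, and we show that it cannot be omitted.

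## 1. Introduction

Memory is a principal constraint in fine-tuning LLMs. ZO methods reduce it by using loss values in place of backpropagation (Malladi et al., 2023). LOZO (Chen et al., 2024) restricts the perturbations to random low-rank subspaces. Its successor LOZO+, introduced in the paper we cite as [LOZO+], keeps the basis directions that have reduced the loss and resamples the others. Theorem 5.4 of that paper bounds the gradient norm in terms of the alignment between these subspaces and the gradient.

However, the proof is longer than the result requires. It treats the estimator as a random matrix and proves three lemmas about it: one for its finite-difference error, one for its linearized mean, and one for its second moment. It then combines them in a descent argument with orthogonal projections.

We instead separate the Gaussian perturbation into its length and direction before estimating anything. The remaining calculation is scalar, and its expectations factor by independence. Our contributions are the following:

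- We prove Theorem 5.4 of [LOZO+] under its own assumptions, with the expectation over the run made explicit. The proof uses Taylor's inequality and the polar form of a Gaussian vector, both derived in Appendix A.
- The same calculation doubles the range of step sizes and divides the first error term by $(nr+4)/2$, where $n$ is the number of columns and $r$ is the rank.
- The proof applies to any orthonormal basis chosen before the current perturbation and data sample are drawn.

## 2. Related Work

**Analyses by Gaussian Smoothing.** Nesterov & Spokoiny (2017) and Ghadimi & Lan (2013) view the estimator as an unbiased gradient of a smoothed objective. They compare that objective with the original one and bound the second moment of the estimator. We use the familiar descent, telescoping and random-iterate scheme of Ghadimi & Lan, but no smoothed objective.

**Direct Analyses of Two-point Methods.** Replacing smoothing by a Taylor remainder is an established technique. Kozak et al. (2023) use it for orthogonal directions. Peng et al. (2026, Appendix B.7) use it for Gaussian directions and exact function values, through a lemma on finite-difference errors and Gaussian curvature. The view of a ZO iteration as a step along a random line appears in Stich et al. (2013) and Bergou et al. (2020).

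The closest argument we know is Lemma 1 of Ye (2026), a pathwise one-step inequality with a scalar finite-difference remainder. Our Eq. (11) is a variant of it. That lemma concerns strongly convex objectives and requires a step size at most $1/(8L\|u\|^2)$, where $u$ is the Gaussian perturbation. No positive constant step size satisfies this almost surely. Using the independence of length and direction, we need a step-size condition only on average.

**Low-rank Zeroth-order Optimization.** Chen et al. (2024) analyze LOZO as a random subspace method. Tong & Chen (2026) treat learned subspaces under a gradient-coverage condition, invoking an existing fixed-subspace descent bound. Here we prove the required descent bound from first principles. The algorithm, the alignment weights and the theorem being reproved are due to [LOZO+].

## 3. Preliminaries

### 3.1. Low-rank Zeroth-order Optimization

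All norms and inner products are Frobenius. The problem is

$$
\min_{W\in\mathbb R^{m\times n}} F(W):=\mathbb E_\xi[F(W;\xi)]. \tag{1}
$$

Fix a rank $r$, a step size $\eta>0$ and a perturbation size $\epsilon>0$, and write $d=nr$. Starting from a given $W_0$, LOZO+ iterates

$$
W_{t+1}=W_t-\frac{\eta}{r}\,
\frac{F(W_t+\epsilon U_tV_t^\top;\xi_t)-F(W_t-\epsilon U_tV_t^\top;\xi_t)}{2\epsilon}\,U_tV_t^\top . \tag{2}
$$

Here $U_t\in\mathbb R^{m\times r}$ satisfies $U_t^\top U_t=I_r$, and $V_t\in\mathbb R^{n\times r}$ has i.i.d. $\mathcal N(0,1)$ entries.

As in the original analysis, each step uses fresh samples: $V_t$ and $\xi_t$ are independent of each other and of the past, which includes $W_t$ and $U_t$. The greedy rule of LOZO+ revises the basis after every $\nu$ steps, before the next samples are drawn. It therefore fits this description for every period and threshold.

### 3.2. Subspace Alignment

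We call nonnegative, possibly random, numbers $\rho_t$ *alignment coefficients* if

$$
\mathbb E\big[\rho_t^2\|\nabla F(W_t)\|^2\big]\le \mathbb E\|U_t^\top\nabla F(W_t)\|^2 . \tag{3}
$$

This includes the coefficient in Eq. (48) of [LOZO+], namely $\|U_tU_t^\top\nabla F(W_t)\|/\|\nabla F(W_t)\|$, and every nonnegative lower bound for it. It also includes the deterministic choice $\rho_t^2=\mathbb E\|U_t^\top\nabla F(W_t)\|^2/\mathbb E\|\nabla F(W_t)\|^2$. In both cases we set $0/0=0$. Define

$$
\bar\rho^2=\frac1T\sum_{t=0}^{T-1}\rho_t^2,\qquad P(t)=\frac{\rho_t^2}{T\bar\rho^2}, \tag{4}
$$

taking $P$ uniform if $\bar\rho=0$.

## 4. Methods

### 4.1. From Matrix Estimators to Steps Along a Line

Write $V_t=RS$, where $R=\|V_t\|$, and put $\Theta=U_tS^\top$. Then $\|\Theta\|=1$, and Eq. (2) becomes

$$
W_{t+1}=W_t-hc\,\Theta,\qquad h=\frac{\eta}{r}R^2,\qquad
c=\frac{F(W_t+\epsilon R\Theta;\xi_t)-F(W_t-\epsilon R\Theta;\xi_t)}{2\epsilon R}. \tag{5}
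$$

This is a one-dimensional gradient step with approximate slope $c$ and random step size $h$.

### 4.2. What the Reduction Removes

The step size $h$ and the bound on the error in $c$ depend only on $R$. The exact slopes of $F$ and $F(\cdot;\xi_t)$ along the line depend only on $(S,\xi_t)$, which is independent of $R$. We can therefore bound the change in the loss first and average once at the end.

As a result, we never compute the mean or second moment of the matrix estimator, and Lemmas B.1–B.3 of [LOZO+] are not needed. Nor is the mixed fourth-moment identity $\mathbb E[\langle B,V\rangle^2\|V\|^2]=(d+2)\|B\|^2$ used in direct Gaussian analyses. Polar coordinates are a classical way to derive that identity, and applying them to the update makes the separate derivation unnecessary.

## 5. Convergence Analysis

We use the three assumptions of [LOZO+] and keep their numbering.

**Assumption 5.1 (Smoothness).** Each $F(\cdot;\xi)$ is differentiable with an $L$-Lipschitz gradient.

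**Assumption 5.2 (Bounded variance).** For all $W$, we have $\mathbb E_\xi\nabla F(W;\xi)=\nabla F(W)$ and $\mathbb E_\xi\|\nabla F(W;\xi)-\nabla F(W)\|^2\le\sigma^2$.

**Assumption 5.3 (Bounded initial gap).** $F(W_0)-\inf F\le\Delta<\infty$.

The original error term $G$ and our error term $G_0\le G$ are

$$
\begin{aligned}
G&=\tfrac12L^2\epsilon^2d(d+2)(d+4)+\eta L^3\epsilon^2n(d+2)(d+4)+\frac{4\eta L(d+2)\sigma^2}{r},\\
G_0&=L^2\epsilon^2d(d+2)+\eta L^3\epsilon^2n(d+2)(d+4)+\frac{4\eta L(d+2)\sigma^2}{r}.
\end{aligned} \tag{6}
$$

**Theorem 5.4.** *Suppose Assumptions 5.1–5.3 hold and $0<\eta\le \frac{r}{2L(d+2)}$. Run $T$ steps of LOZO+, or of Eq. (2) with any other basis rule allowed by Section 3.1. For any alignment coefficients,*

$$
\mathbb E\Big[\bar\rho^2\,\mathbb E_{t\sim P}\|\nabla F(W_t)\|^2\Big]
\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|U_t^\top\nabla F(W_t)\|^2
\le\frac{4r\Delta}{T\eta}+G_0, \tag{7}
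$$

*where $\mathbb E$ averages over the run. In particular, when $\bar\rho$ is deterministic and positive,*

$$
\mathbb E\,\mathbb E_{t\sim P}\|\nabla F(W_t)\|^2\le\frac1{\bar\rho^2}\frac{4r\Delta}{T\eta}+\frac1{\bar\rho^2}G. \tag{8}
$$

The proof is in Appendix A. The original proof requires $\eta\le r/(4L(d+2))$.

**Remark 5.5 (The role of the expectation).** The original proof averages over $V_t$ and $\xi_t$ but suppresses those expectations in its final displays. Once they are restored, its Eq. (69) is the outer inequality of Eq. (7) with $G$ in place of $G_0$. Its theorem is that inequality divided by $\bar\rho^2$. A random $\bar\rho^2$ has to remain inside the expectation in this step.

The expectation cannot be dropped. Take $F(W;\xi)=\|W\|^2/2$, $T=2$ and $\nu\ge2$. Fix $U_0$ and a nonzero $W_0$ whose columns lie in its range. Then

$$
W_1=W_0-\tfrac{\eta}{r}\langle W_0,U_0V_0^\top\rangle U_0V_0^\top,
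$$

and $\rho_0=\rho_1=1$ almost surely. The average $(\|W_0\|^2+\|W_1\|^2)/2$ is a continuous unbounded function of $V_0$, so it exceeds any constant with positive probability.

For individual runs, Markov's inequality applied to Eq. (7) gives, with probability at least $1-\delta$,

$$
\bar\rho^2\,\mathbb E_{t\sim P}\|\nabla F(W_t)\|^2\le\frac1\delta\Big(\frac{4r\Delta}{T\eta}+G_0\Big).
$$

**Remark 5.6 (The role of greedy selection).** The selection rule enters the bound only through the alignment coefficients. Remarks 5.5 and 5.6 of [LOZO+] argue that greedy selection increases them. That assertion is separate from the theorem, and we neither use nor prove it.

**Remark 5.7 (Several layers).** For weights $W_\ell\in\mathbb R^{m_\ell\times n_\ell}$ with a common rank $r$, take products layer by layer, sum inner products over layers, and set $n=\sum_\ell n_\ell$. The map $V\mapsto UV^\top$ is still an isometry, so the proof is unchanged.

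Substitution in Eq. (7) recovers the original rate.

**Corollary 5.8.** *In the setting of Theorem 5.4, let $T\ge(2L(d+2)/r)^2$, $\eta=T^{-1/2}$ and $0<\epsilon\le T^{-1/4}$. Then Eq. (7) is bounded by $C/\sqrt T$, where $C$ depends only on $L,\sigma,\Delta,n,r$. For deterministic $\bar\rho>0$, the left side of Eq. (8) is at most $C/(\bar\rho^2\sqrt T)$.*

## 6. Conclusion

A LOZO+ iteration is a step along a random line with an independent random step size. Under the original smoothness, variance and initial-gap assumptions, this description reduces the expected convergence bound to one scalar inequality. It also gives better constants and shows that the bound holds however the subspace is selected from the past.

## A. Convergence Analysis

### A.1. Two Textbook Facts

**Taylor's inequality.** If $\nabla f$ is $L$-Lipschitz, integrating $\langle\nabla f(W+\tau H)-\nabla f(W),H\rangle$ over $\tau\in[0,1]$ gives

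$$
|f(W+H)-f(W)-\langle\nabla f(W),H\rangle|\le\tfrac L2\|H\|^2. \tag{9}
$$

This applies to each $F(\cdot;\xi)$, and to $F$ because $\nabla F=\mathbb E_\xi\nabla F(\cdot;\xi)$.

**Polar form of a Gaussian.** The standard Gaussian density on $\mathbb R^d$ is radial. Hence $R=\|V\|$ and $S=V/R$ are independent, and $R$ has density proportional to $x^{d-1}\exp(-x^2/2)$. Integration by parts gives $\mathbb ER^{k+2}=(d+k)\mathbb ER^k$. Thus

$$
\mathbb ER^2=d,\quad \mathbb ER^4=d(d+2),\quad \mathbb ER^6=d(d+2)(d+4),\quad \mathbb E\langle B,S\rangle^2=\frac{\|B\|^2}{d}. \tag{10}
$$

The last formula follows from $\|B\|^2=\mathbb E\langle B,V\rangle^2=\mathbb ER^2\cdot\mathbb E\langle B,S\rangle^2$.

### A.2. Proof of Theorem 5.4

Let $\mathbb E_t$ denote expectation given the past. Set $\alpha=\eta/r$ and $s_t=\|U_t^\top\nabla F(W_t)\|^2$. By Eq. (5), $W_{t+1}=W_t-hc\,\Theta$ with $h=\alpha R^2$. Consider the slopes

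$$
a=\langle\nabla F(W_t),\Theta\rangle,\qquad b=\langle\nabla F(W_t;\xi_t),\Theta\rangle .
$$

Eq. (9) with $H=\pm\epsilon R\Theta$ gives $c=b+e$, where $|e|\le L\epsilon R/2$. Now apply Eq. (9) to $F$, and use $-ae\le a^2/4+e^2$ and $(b+e)^2\le2b^2+2e^2$:

$$
\begin{aligned}
F(W_{t+1})-F(W_t)&\le-ha(b+e)+\tfrac L2h^2(b+e)^2\\
&\le h\big(\tfrac14a^2-ab\big)+Lh^2b^2+\tfrac14L^2\epsilon^2R^2(h+Lh^2).
\end{aligned} \tag{11}
$$

For fixed $A$, Eq. (10) gives $\mathbb E_t\langle A,\Theta\rangle^2=\|U_t^\top A\|^2/d\le\|A\|^2/d$. Since $b$ averages to $a$ over $\xi_t$, Assumption 5.2 yields

$$
\mathbb E_t[ab]=\mathbb E_t[a^2]=\frac{s_t}{d},\qquad
\mathbb E_t[b^2]=\mathbb E_t[a^2]+\mathbb E_t[(b-a)^2]\le\frac{s_t+\sigma^2}{d}.
$$

Given the past, $R$ is independent of $(a,b)$. Averaging Eq. (11) and using $L\alpha(d+2)\le\frac12$, we obtain

$$
\begin{aligned}
\mathbb E_tF(W_{t+1})-F(W_t)
&\le-\tfrac34\alpha s_t+L\alpha^2(d+2)(s_t+\sigma^2)
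+\tfrac14\alpha L^2\epsilon^2d(d+2)\big(1+L\alpha(d+4)\big)\\
&\le\tfrac{\alpha}{4}(G_0-s_t).
\end{aligned}
$$

As $F$ is bounded below, this shows inductively that $F(W_t)$ and $s_t$ are integrable. Taking expectations and summing over $t$ gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb Es_t\le\frac{4\Delta}{\alpha T}+G_0,
$$

which is the second inequality of Eq. (7). The first is Eq. (3) averaged over $t$. For deterministic $\bar\rho>0$, dividing by $\bar\rho^2$ and using $G_0\le G$ gives Eq. (8). $\square$
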